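# The Limits of Incremental Conditioning for Lower and Upper Probabilities

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Chrisman showed that a 2-monotone lower probability can be conditioned exactly and incrementally by keeping four items: its strong conditional, its Dempster conditional, and the lower and upper probabilities of the evidence. For other lower envelopes these items may give only outer bounds. This paper proves that, on finite frames, the representation is optimal in two senses. First, divide the evidence into a fixed number of cells, and consider the set of probability vectors that the consistent distributions give to the cells. Unless P = NP, a continuous function of this set can be approximated to every fixed accuracy in polynomial time, from the Möbius transform of an arbitrary lower envelope, if and only if the four items determine it. In particular, no polynomial-time method can guarantee a shorter interval for a conditional lower probability than the one the four items provide. Second, among families of envelopes closed under mixtures and maps between frames, 2-monotonicity is the exact boundary of compact conditioning. With $n$ situations remaining, $2^{n+1}-2$ numbers suffice for a 2-monotone family. In every other family, all $3^n-2^{n+1}+1$ future conditional bounds can vary independently. If the family has a rational-valued member that is not 2-monotone, approximating a single bound is NP-hard, even with focal elements of size at most four.

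## 1. Introduction

A reasoner who holds one probability distribution can absorb evidence piece by piece and forget whatever has been ruled out. A reasoner who holds only bounds is less fortunate. If every distribution consistent with the bounds is conditioned and new bounds are computed, information needed for later updates is lost ([17]).

Chrisman [3] removed this difficulty by storing four items in place of the updated bounds. They are the results of strong conditioning ([21]) and of Dempster conditioning ([7]), together with the lower and upper probabilities of the evidence. The items can be updated in any order, and they stay sparse in Möbius space. When the prior is 2-monotone, they return the exact conditional bounds through a formula found by several authors ([6], [10], [17], [24]). The method was later extended to propagation on graphs ([4]), and 2-monotonicity remains a working assumption in research on updating ([13]) and on algorithms ([22]).

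The assumption is restrictive, since even the envelope of two distributions can violate it. It has long been known that the bounds used in the formula then need not be attained together ([23]). But that is the failure of one formula. It leaves open whether a fifth item, or an entirely different representation, could extract more from a general prior. It also leaves open whether some class wider than the 2-monotone one can be conditioned compactly and efficiently. This paper answers both questions.

The first answer is that the four items are *complete*. Split the evidence into a fixed number of cells, and ask for any continuous function of the set of possible cell probabilities. Assuming P ≠ NP, the function can be approximated in polynomial time for all lower envelopes exactly when it depends on the four items alone (Theorem 4). If the prior is a black box, the same conclusion holds with no complexity assumption (Theorem 5). Dempster's rule and strong conditioning thus acquire a role that does not depend on any evidential interpretation. Together with their normalizing constants, they carry all of this information that can be obtained efficiently in the worst case.

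The second answer is a dichotomy for families of envelopes closed under mixtures and maps between frames. One member that fails 2-monotonicity, by any amount, forces every continuous exact encoding to be as large as the table of all future answers (Theorem 6). If that member has rational values, it also makes approximate conditioning NP-hard. Unless NP ⊆ P/poly, it further rules out exact polynomial-time conditioning from any polynomial-size representation, however much work goes into preparing it (Theorem 7).

Inference with probability bounds is known to be hard in probabilistic logic ([12]) and in credal networks ([18]). There the frame is exponentially larger than the input. Here the frame is listed explicitly, the bounds are known to be attained, and each unconditional bound is a simple sum. Closer in technique are the reductions from maximum cut for cores of graph games ([8]) and for worst-case distributions with given marginals ([1]). The set functions in those reductions are not required to be lower envelopes, and much of our work goes into meeting that requirement. The dichotomy is analogous to the maximality of submodular cost functions in constraint satisfaction ([5]). The main outside tool is a theorem of Guruswami and Lee on hypergraph coloring ([14]).

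Section 2 fixes terminology, and Section 3 describes what the four items say about a general prior. Section 4 constructs the priors that are used in Section 5 to prove completeness. Section 6 studies an arbitrary failure of 2-monotonicity. Its consequences for storage and for sparse computation appear in Sections 7 and 8, and Section 9 concludes.

## 2. Lower Probability

All frames are finite. A *lower envelope*, or simply an envelope, on a frame $\Omega$ is a function $v(S)=\min_{P\in\mathcal P}P(S)$, where $\mathcal P$ is a nonempty closed set of distributions. Its conjugate is $\bar v(S)=1-v(\Omega-S)$. A distribution $P$ is *consistent* with $v$ if $P\ge v$ on all sets, and it is *tight* at $S$ if $P(S)=v(S)$. We write $\mathcal P(v)$ for the set of all consistent distributions.

Mixtures and minima of finitely many envelopes are envelopes. So is the *image* $T\mapsto v(f^{-1}(T))$ of an envelope under a map $f$ to another frame.

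An envelope is *2-monotone* if
$$v(S)+v(T)\le v(S\cap T)+v(S\cup T)$$
for all $S,T$. In that case, for every chain of sets, some consistent distribution is tight on the whole chain ([20]). Every envelope on three points is 2-monotone, since two incomparable sets are then disjoint or cover the frame.

The *Möbius transform* $m$ of $v$ is determined by $v(S)=\sum_{T\subseteq S}m(T)$. The sets with $m(T)\neq0$ are the *focal elements*. Except in Theorem 5, a prior is given to an algorithm as a list of the points of $\Omega$ and a list of the focal elements with their rational assignments. It is promised to be an envelope.

Distance between distributions means total variation distance, and distance between closed sets of distributions means the corresponding Hausdorff distance. On a fixed frame, $\mathcal P(v)$ depends continuously on the envelope $v$. This follows from Hoffman's theorem [16] that a nonempty polyhedron with a fixed constraint matrix is a Lipschitz function of the right-hand side.

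### 2.1. An Example

Let $u$ be the envelope on $\{a,b,1,2\}$ of the two distributions
$$\langle .1,.1,.4,.4\rangle\qquad\text{and}\qquad\langle .4,.4,.1,.1\rangle .$$
The sets $\{a,1\}$ and $\{b,1\}$ both have lower and upper probability $.5$. Every consistent distribution therefore has $P(a)=P(b)$. After learning $E=\{a,b\}$, the probability of $a$ is exactly $.5$.

Now merge the points $1$ and $2$. No lower or upper probability of a subset of $E$ changes. But $\langle .1,.4,.5\rangle$ is consistent with the merged envelope, and the lower probability of $a$ given $E$ falls to $.2$. Without 2-monotonicity, the answer can depend on the internal structure of the situations that have been ruled out.

## 3. Incremental Conditioning

When $v(E)>0$, the *posterior set* is $\{P(\cdot|E):P\in\mathcal P(v)\}$. Its envelope is written $v(\cdot|E)$. The four items of [3] are
$$v(A\|_*E)=\frac{v(A\cap E)}{v(E)},\qquad \bar v(A\|^*E)=\frac{\bar v(A\cap E)}{\bar v(E)},\qquad v(E),\qquad \bar v(E),$$
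where a ratio is omitted if its denominator is zero. They carry the same information as the values of $v$ and $\bar v$ on the subsets of $E$.

Suppose a question of interest divides $E$ into cells $E_1,\dots,E_n$. Put $E_0=\Omega-E$ and $X=\{0,\dots,n\}$, and let $w$ be the image of $v$ on $X$. Every union of cells either lies in $E$ or has its complement in $E$. Knowing the four items on unions of cells is therefore the same as knowing $w$.

The full answer to the question is the *marginal set*
$$C(v)=\{\langle P(E_0),\dots,P(E_n)\rangle:P\in\mathcal P(v)\}.$$
It records each possible posterior on the cells along with the accompanying probability of the evidence.

For a nonempty closed convex set $C$ of distributions on $X$, let $\hat C$ be the set of all distributions consistent with the envelope of $C$. The envelope of $C(v)$ is $w$. So the four items describe the outer approximation $\mathcal P(w)=\widehat{C(v)}\supseteq C(v)$.

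If $v$ is 2-monotone, the two sets are equal. Indeed, the upper level sets of a function $g$ on $X$ form a chain. A member of $\mathcal P(v)$ that is tight on the corresponding unions of cells attains the minimum of $g\cdot x$ over $x\in\mathcal P(w)$.

For a general prior, the four items bound a conditional lower probability on both sides. The inequalities in the next theorem are familiar (compare [7], [3]). We also need the fact that neither can be improved.

**Theorem 1.** *Let $v$ be an envelope with $v(E)>0$. Let $A\subseteq E$ and $B=E-A$, and put*
$$L=\frac{v(A)}{v(A)+\bar v(B)},\qquad U=\min\{v(A\|_*E),\ 1-\bar v(B\|^*E)\}.$$
*Then $L\le v(A|E)\le U$. Let $w$ be the image of $v$ on the cells $E_0,A,B$. The minimum of $x_A/(x_A+x_B)$ over $\mathcal P(w)$ is $L$. Its minimum over a suitable polytope with envelope $w$, rational if $w$ is, equals $U$.*

**Proof** The lower bound holds because $P(A)\ge v(A)$ and $P(B)\le\bar v(B)$. For the upper bound, use one consistent distribution with $P(A)=v(A)$ and another with $P(B)=\bar v(B)$.

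Since $w$ is 2-monotone, each ordering of the three cells gives a point of $\mathcal P(w)$ that is tight on the initial segments. The ordering $A,E_0,B$ attains $L$. Consider the four orderings in which $E_0$ comes first or last. Every set is an initial segment of one of them, so the convex hull of their points has envelope $w$. The ratios at these points are
$$\frac{v(A)}{v(E)},\qquad 1-\frac{v(B)}{v(E)},\qquad 1-\frac{\bar v(B)}{\bar v(E)},\qquad \frac{\bar v(A)}{\bar v(E)}.$$
The second is at least the first, by superadditivity of $v$. The fourth is at least the third, by subadditivity of $\bar v$. So the minimum over the hull is $U$. ∎

## 4. A Hard Prior

Fix a polytope $C$ of distributions on $X$ with rational vertices and envelope $w$. Assume it contains a point $x^\circ$ whose coordinates are all at least some $\kappa>0$. We build priors with image exactly $w$ whose marginal set is close either to $C$ or to $\hat C$, depending on a hidden coloring.

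Let $V$ be a finite set. An *edge* is a nonempty subset $e$ of $V$, and $\mu_e$ is the uniform distribution on it. A *window* is a nonempty collection of edges. A *system* is a probability distribution over windows. We consider two kinds of system.

- A system is *$k$-balanced* if $V$ has a coloring with $k$ colors such that, in every edge $e$ of every window that occurs, each color has $\mu_e$-probability at least $(k-1)/k^2$.
- A system is *$\delta$-mixing* if there is a distribution $\nu$ on $V$ such that, whenever $\nu(I)\ge\delta$,
$$\Pr[\text{no edge of the window lies inside } I]\le\delta\,\nu(V-I).\tag{1}$$

Take $\Omega=X\times V$, with cells $\{i\}\times V$. Given $S\subseteq\Omega$, call $T(z)=\{i:(i,z)\in S\}$ the *type* of $z\in V$, and let $T_0=\bigcap_zT(z)$. For $0<\eta<1$, define
$$v'(S)=\mathbb E_{\text{window}}\ \min_{e\in\text{window}}\ \min_{x\in C}\ (x\otimes\mu_e)(S),\qquad v''(S)=w(T_0),$$
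$$v=(1-\eta)v'+\eta v''.\tag{2}$$

**Lemma 1.** *The function $v$ is an envelope with image $w$, and $C\subseteq C(v)\subseteq\hat C$.*

*(a) If the system is $k$-balanced, $C(v)$ is within $\eta+2/k$ of $C$.*

*(b) If the system is $\delta$-mixing with $\delta=\eta\kappa2^{-n-3}$, then $C(v)$ is within $\eta$ of $\hat C$.*

**Proof** The function $v'$ is a mixture of envelopes. The function $v''$ is the envelope of all distributions whose marginal on $X$ lies in $C$. Both have image $w$. Choose one edge from each window, and let $\pi$ be the expectation of the resulting $\mu_e$. For $x\in C$, the product $x\otimes\pi$ is consistent with both $v'$ and $v''$. This proves the first sentence.

(a) Let $\chi:V\to\{0,\dots,k-1\}$ be the coloring, and let $P\in\mathcal P(v)$ have marginal $y$. For $g\in[0,1]^X$ and $s=0,\dots,k-1$, put
$$S^s=\{(i,z):\ (\chi(z)+s)\bmod k<\lfloor kg_i\rfloor\}.$$
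In cell $i$ this set uses $\lfloor kg_i\rfloor$ colors. In any edge, those colors have probability at least
$$\lfloor kg_i\rfloor\frac{k-1}{k^2}\ge g_i-\frac2k .$$
Hence $v(S^s)\ge\min_{x\in C}g\cdot x-2/k-\eta$. On the other hand, the average of $P(S^s)$ over $s$ is at most $g\cdot y$. Therefore
$$\max_{g\in[0,1]^X}\ \min_{x\in C}\ g\cdot(x-y)\le\eta+2/k .$$
By the minimax theorem, the left side is the distance from $y$ to $C$.

(b) Let $x\in\hat C$. It suffices to show that $P=((1-\eta)x+\eta x^\circ)\otimes\nu$ is consistent with $v$. Fix $S$, and let $Z=\{z:T(z)\ne T_0\}$. Every type contains $T_0$, and the types on $Z$ contain it strictly. So
$$(x^\circ\otimes\nu)(S)-v''(S)\ge\kappa\,\nu(Z).\tag{3}$$
We claim that
$$v'(S)-(x\otimes\nu)(S)\le\eta\kappa\,\nu(Z).\tag{4}$$
Observe that if a window has an edge whose vertices all have the same type $T$, then its term in $v'(S)$ is at most $w(T)\le x(T)$.

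Suppose $\nu(Z)<1/2$. Applying (1) to $I=V-Z$ gives $v'(S)\le x(T_0)+\delta\nu(Z)$. Since $(x\otimes\nu)(S)\ge x(T_0)$, the claim follows.

Suppose $\nu(Z)\ge1/2$. Call a type *heavy* if its vertices have $\nu$-probability at least $\delta$. The other types have total probability at most $2^{n+1}\delta<1$. Let $T$ minimize $x(T)$ among the heavy types. Then $(x\otimes\nu)(S)\ge x(T)-2^{n+1}\delta$, while (1) gives $v'(S)\le x(T)+\delta$. The difference is at most $2^{n+2}\delta=\eta\kappa/2$, and the claim follows again.

Together, (3) and (4) give $P(S)\ge v(S)$. ∎

The two kinds of system are hard to tell apart, by the following known result.

**Theorem 2 (Guruswami and Lee [14]).** *For all integers $Q,k\ge2$ and every $\delta'>0$, there is $\zeta>0$ for which it is NP-hard to distinguish the following cases for a hypergraph whose edges have $Qk$ vertices.*

1. *The vertices can be colored with $k$ colors so that every color occurs at least $Q-1$ times in every edge.*
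2. *Every set containing at least a fraction $\delta'$ of the vertices contains at least a fraction $\zeta$ of the edges.*

The argument below is unchanged if vertices and edges carry weights, or if edges are tuples with repeated entries.

**Theorem 3.** *Let $C$ be a rational polytope of distributions on $X$ that contains a strictly positive point. Let $w$ be its envelope, and let $\varepsilon>0$. Given an envelope $v$ and cells on which its image is exactly $w$, it is NP-hard to distinguish the case that $C(v)$ is within $\varepsilon$ of $C$ from the case that $C(v)$ is within $\varepsilon$ of $\hat C$.*

**Proof** Choose a rational $\eta\in(0,1)$ and $k\ge2$ with $\eta+2/k\le\varepsilon$. Take $\delta$ as in Lemma 1. Apply Theorem 2 with $Q=k$ and $\delta'=\delta/2$, and choose a constant $R$ with
$$(2k^2/\delta)(1-\zeta)^{R-1}\le\delta .$$
Given a hypergraph, let a window consist of $R$ independent random edges, and define $v$ by (2).

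There are polynomially many windows. The term of $v'$ belonging to one window depends on at most $(n+1)k^2R$ points, and its focal elements are subsets of those points. The focal elements of $v''$ are the sets $T\times V$ with $T$ focal for $w$. So the Möbius transform of $v$ can be written down in polynomial time.

In case 1 the system is $k$-balanced. In case 2, let $\mu$ be uniform on $V$, let $\pi$ be the average of the $\mu_e$, and put $\nu=(1-\delta/2)\mu+(\delta/2)\pi$. Suppose $\nu(I)\ge\delta$, so that $\mu(I)\ge\delta/2$. The fraction $q$ of edges not inside $I$ satisfies both
$$q\le1-\zeta\qquad\text{and}\qquad q\le k^2\pi(V-I)\le(2k^2/\delta)\,\nu(V-I).$$
Thus $q^R\le\delta\nu(V-I)$, and the system is $\delta$-mixing. Lemma 1 completes the proof. ∎

## 5. Completeness of the Representation

Fix the number of cells. A *statistic* is a continuous real function $F$ on the nonempty closed convex sets of distributions on $X$.

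Call $F$ *tractable* if, for each $\varepsilon>0$, some polynomial-time algorithm takes any envelope $v$ with its cells and returns $F(C(v))$ to within $\varepsilon$. The polynomial may depend on $\varepsilon$ in any way. Say that $F$ is *determined by the four items* if $F(C)=F(\hat C)$ for every $C$.

**Theorem 4.** *Assume P ≠ NP. A statistic is tractable if and only if it is determined by the four items.*

**Proof** Suppose $F(C)=F(\hat C)$ always. Then $F(C(v))=F(\mathcal P(w))$, which is a continuous function on the compact set of envelopes $w$ on $X$. For each $\varepsilon$, a fixed finite table indexed by rounded values of $w$ gives it to within $\varepsilon$. The values of $w$ take $2^{n+1}$ summations over the focal elements.

Suppose instead that $F(C)\ne F(\hat C)$ for some $C$. The difference is continuous in $C$, so we may take $C$ to be a rational polytope with strictly positive vertices. Put $h=|F(C)-F(\hat C)|$. Choose $\varepsilon$ so that moving a distance at most $\varepsilon$ from either set changes $F$ by less than $h/4$. An algorithm with error at most $h/4$ would then distinguish the two cases of Theorem 3. ∎

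For conditional probabilities, Theorem 3 identifies the best possible guarantee separately at each value of the representation.

**Corollary 1.** *Fix a rational envelope $w$ on the cells $E_0,A,B$, with $w(E)>0$ and $L<U$, and fix $\varepsilon>0$. Given an envelope $v$ with image $w$, it is NP-hard to distinguish $v(A|E)\le L+\varepsilon$ from $v(A|E)\ge U-\varepsilon$.*

**Proof** If some cell had upper probability zero, we would have $L=U$. So the polytope in Theorem 1 contains a strictly positive point. Apply Theorem 3 to it, noting that $x_A/(x_A+x_B)$ is uniformly continuous on $\mathcal P(w)$. ∎

In the example of Section 2.1, $L=.2$ and $U=.5$. Among priors with those same four items, it is NP-hard to learn which end of this interval the answer is near.

The interval can be almost all of $[0,1]$. For small $\theta$, the envelope of the two points $(x_A,x_B)=(\theta^2,0)$ and $(1-\theta,\theta)$ has $L<\theta$ and $U=1-\theta$. So no fixed error below $1/2$ can be guaranteed for general envelopes in polynomial time, unless P = NP.

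The four items are not functions of the posterior set, since they also involve the probability of the evidence. This turns out to be unavoidable.

**Corollary 2.** *Assume P ≠ NP. Let $G$ be a continuous function on the nonempty closed convex sets of distributions on $\{1,\dots,n\}$. Suppose its value at the posterior set on the cells can be approximated to every fixed accuracy in polynomial time, for all envelopes with $v(E)>0$. Then $G$ is constant.*

**Proof** Write $C|E$ for the set obtained by conditioning each point of $C$. Put
$$F(C)=G(C|E)\min_{x\in C}(1-x_0),$$
with $F(C)=0$ when the minimum is zero. This is a tractable statistic. By Theorem 4, $G(C|E)=G(\hat C|E)$ whenever the minimum is positive.

Given a closed convex set $K$ of distributions on $\{1,\dots,n\}$, let
$$C=\{\langle1-t,\,tq\rangle:q\in K,\ \tfrac12\le t\le1\}.$$
Then $C|E=K$. If $q\in K$ and $q/2\le y\le q$ coordinatewise, then $\langle1-\sum_iy_i,\,y\rangle\in\hat C$. So $K'=\hat C|E$ contains every normalized reweighting of a member of $K$ by factors in $[\frac12,1]$, and $G(K')=G(K)$.

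If $K$ contains a strictly positive point, repeating this step gives sets that converge to the whole simplex. Such sets $K$ are dense, so $G$ is constant by continuity. ∎

The assumption P ≠ NP is not needed if the prior can be examined only by asking for its values. The proof uses the standard device of a hidden random partition (see [11]).

**Theorem 5.** *Suppose the statistic $F$ is not determined by the four items. There are $\varepsilon,c>0$ such that the following holds for all large multiples $N$ of $n+1$. Any randomized procedure that queries exact values $v(S)$, and returns $F(C(v))$ to within $\varepsilon$ with probability at least $2/3$ for every envelope on $N$ points and every choice of cells, needs at least $e^{cN}$ queries.*

**Proof** Choose $C$ and $h$ as in Theorem 4, and let $\varepsilon=h/4$. Choose $\eta$, $k$ and $\delta$ so that, by Lemma 1, no output is correct both for a $k$-balanced system and for a $\delta$-mixing one. Let $|V|=N/(n+1)$ and $r=\lfloor\delta|V|\rfloor$.

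Define $v_0$ by (2) from the single window of all $r$-element subsets of $V$. This system is $\delta$-mixing, with $\nu$ uniform. Now color the vertices independently and uniformly with $k$ colors. Define $v_1$ from the single window of those $r$-element sets that meet the balance condition, and put $v_1=v_0$ if there are none. By Hoeffding's inequality, a fixed edge is unbalanced with probability at most $ke^{-2r/k^4}$.

Run the procedure on $v_0$, with $q\ge1$ queries. For each query, fix an edge that attains the minimum in $v'$. If all these edges are balanced, then $v_1$ comes from a balanced system and gives the same answers. The procedure, with the same random choices, then errs on one of the two priors. Hence
$$1-qke^{-2r/k^4}\le\tfrac13+\tfrac13,$$
and so $q\ge e^{2r/k^4}/(3k)$. ∎

A statistic that is determined by the four items needs at most $2^{n+1}$ queries, whatever the size of the frame.

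## 6. Families of Priors

One might hope to escape these results by admitting only mild departures from 2-monotonicity. A *family* is a nonempty collection of envelopes on finite frames that is closed under mixtures and images. Belief functions form a family, as do 2-monotone envelopes. So do the mixtures of images of any one envelope. Every family contains all exact distributions.

Suppose a member of a family violates 2-monotonicity at $S$ and $T$. Map $S\cap T$ to $a$, $S-T$ to $1$, $T-S$ to $2$, and everything else to $b$. Average this image with the one in which $1$ and $2$ are exchanged. The result is a member $u$ on $\{a,b,1,2\}$ that is symmetric in $1$ and $2$. Writing sets without braces, the number
$$d=2u(a1)-u(a)-u(a12)$$
is positive.

We will also need to exchange the roles of $a$ and $b$. So in this section $u$ may be any envelope on these four points that is symmetric in $1$ and $2$, and we put $\gamma=\max(d,0)$.

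Let $p_{\alpha\beta}$ be the additive set function of total mass one with
$$p_{\alpha\beta}(a)=u(a)+\alpha,\qquad p_{\alpha\beta}(a12)=u(a12)+\beta,\qquad p_{\alpha\beta}(1)=p_{\alpha\beta}(2).$$
On $a1$ and on $a2$, the difference $p_{\alpha\beta}-u$ equals $(\alpha+\beta-d)/2$.

**Lemma 2.** *If $\alpha,\beta\ge0$ and $\alpha+\beta\le\gamma$, then $p_{\alpha\beta}\ge u$ on every set other than $a1$ and $a2$.*

**Proof** Symmetrize a consistent distribution that is tight at $a$. The result is a consistent $p_{0\beta_1}$, and its consistency at $a12$ and $a1$ gives $\beta_1\ge\gamma$. In the same way there is a consistent $p_{\alpha_10}$ with $\alpha_1\ge\gamma$. By convexity it remains to check $p=p_{00}$.

The image of $u$ on the cells $a$, $12$, $b$ is 2-monotone, and $p$ is tight on the chain $a\subset a12$. So $p\ge u$ on all unions of these cells. Up to symmetry, the remaining sets are $1$, $ab1$ and $b1$. For these, respectively,
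$$p(1)=\tfrac12p(12)\ge\tfrac12u(12)\ge u(1),$$
$$p(2)=\tfrac12p(12)\le\tfrac12\bar u(12)\le\bar u(2),$$
$$p(b1)=p_{0\beta_1}(b1)+\beta_1/2\ge u(b1).$$
∎

Let $G$ be a graph with vertex set $V$, no loops, and $|G|\ge1$ edges. Each edge gives an image of $u$ on $\{a,b\}\cup V$, in which $1$ and $2$ go to the ends of the edge. Let $u_G$ be the average of these images. It belongs to every family that contains $u$, and its focal elements have at most four points.

For $S\subseteq V$, let $\pi(S)$ be the fraction of edge ends that lie in $S$. Let $\operatorname{cut}(S)$ be the fraction of edges with exactly one end in $S$. Writing $aS$ for $\{a\}\cup S$, we have
$$u_G(aS)=(1-\pi(S))\,u(a)+\pi(S)\,u(a12)+\tfrac d2\operatorname{cut}(S).\tag{5}$$
Let $P_{\alpha\beta}$ be the corresponding average of images of $p_{\alpha\beta}$, with $\alpha,\beta$ as in Lemma 2. That lemma verifies $P_{\alpha\beta}\ge u_G$ on all sets not of the form $aS$. So $P_{\alpha\beta}$ is a distribution consistent with $u_G$ as soon as
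$$(1-\pi(S))\,\alpha+\pi(S)\,\beta\ge\tfrac d2\operatorname{cut}(S)\qquad\text{for all }S\subseteq V.\tag{6}$$

Define $\varphi_G(t)$ to be the maximum of $\frac12\mathbb E\operatorname{cut}(S)$ over random sets $S\subseteq V$ with $\mathbb E\,\pi(S)=t$. This function is concave, piecewise linear, symmetric about $1/2$, and lies between $0$ and $\min(t,1-t)$.

Let $\rho(G)$ be the largest value of $\pi$ on an independent set. Since $\pi(S)-\frac12\operatorname{cut}(S)$ is the fraction of edges inside $S$,
$$\varphi_G(t)=t\quad\text{if and only if}\quad t\le\rho(G).\tag{7}$$

**Lemma 3.** *Let $G$ be vertex-transitive and $0<t<1$. Let $g$ equal $1$ on $a$, $0$ on $b$, and $t$ on $V$. Then*
$$\min_{P\in\mathcal P(u_G)}g\cdot P=(1-t)\,u(a)+t\,u(a12)+\gamma\,\varphi_G(t).$$
*This minimum equals $\mathbb E\,u_G(R)$ for some random set $R$ that contains each point $\omega$ with probability $g(\omega)$.*

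**Proof** If $d>0$, take a random $S$ that attains $\varphi_G(t)$ and apply a uniformly random automorphism of $G$. If $d\le0$, let $S$ be $V$ with probability $t$ and empty otherwise. In both cases $R=aS$ has the required marginals. By (5), $\mathbb E\,u_G(R)$ is the stated value. Every consistent $P$ satisfies $g\cdot P=\mathbb E\,P(R)\ge\mathbb E\,u_G(R)$.

For the reverse inequality, let $s\mapsto(1-s)\alpha+s\beta$ be a supporting line of $\gamma\varphi_G$ at $t$. Then $\alpha,\beta\ge0$ and (6) holds. The slopes of $\varphi_G$ lie in $[-1,1]$, so evaluating the line at $1/2$ gives
$$\tfrac12(\alpha+\beta)\le\gamma\left(\varphi_G(t)+|t-\tfrac12|\right)\le\tfrac12\gamma .$$
Thus $P_{\alpha\beta}$ is consistent, and it attains the stated value. ∎

Every rational number $r/s\in(0,1/2)$ equals $\rho(G)$ for a vertex-transitive graph. Take the Kneser graph, whose vertices are the $r$-element subsets of an $s$-element set, with disjoint subsets adjacent. The Erdős–Ko–Rado theorem [9] says that its largest independent set holds a fraction $r/s$ of the vertices.

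## 7. Storage

Suppose the evidence so far has left a set $E$ of $n$ situations, each with positive lower probability. A lossless representation must be able to answer every question that further evidence could raise. In particular it must determine the *table* of values $v(A|A\cup B)$, where $A$ and $B$ are disjoint nonempty subsets of $E$. The table has
$$D=3^n-2^{n+1}+1$$
entries. By a *continuous encoding* we mean a continuous map from the members of a family on a given frame to some $\mathbb R^K$. No restriction is placed on the decoding.

**Theorem 6.** *Let $n\ge2$. If all members of a family are 2-monotone, the $2^{n+1}-2$ values of $v$ and $\bar v$ on nonempty subsets of $E$ determine the posterior set and the table. For every other family the following hold.*

*(a) On some frame containing $E$, the tables of the members include a nonempty open subset of $\mathbb R^D$. A continuous encoding that determines the table needs at least $D$ numbers. Any encoding that determines it to within $\varepsilon$ needs at least $D\log_2(1/\varepsilon)-O(1)$ bits as $\varepsilon\to0$.*

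*(b) If $n\ge3$, then for each $K$ there is a frame containing $E$ on which no continuous encoding by $K$ numbers determines the posterior set.*

**Proof** The first claim is the equality $C(v)=\mathcal P(w)$ of Section 3, with the points of $E$ as cells. For the rest, take $u$ in the family with $d=\gamma>0$. Let $\gamma'\ge0$ be the corresponding number with $a$ and $b$ exchanged.

*The priors.* Choose a strictly positive distribution $q$ on $E$ for which the $D$ ratios $q(A)/q(B)$ are distinct. This is possible because, for different pairs, $q(A)q(B')-q(A')q(B)$ is a nonzero homogeneous polynomial in $q$.

For a graph $G$, let $u^G$ be the average, over ordered pairs $(a,b)$ of distinct points of $E$, of a copy of $u_G$ attached at $a$ and $b$. Every copy gets its own new vertices outside $E$. For vertex-transitive graphs $G_j$, a probability vector $\lambda$ and $0<\sigma<1$, put
$$v_\lambda=(1-\sigma)q+\sigma\sum_j\lambda_ju^{G_j}.$$
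The table entry $t_{AB}$ of $v_\lambda$ is the unique zero in $(0,1)$ of
$$f_{AB}(t)=\min_{P\in\mathcal P(v_\lambda)}\big[(1-t)P(A)-tP(B)\big].$$
This function decreases at a rate of at least $(1-\sigma)q(A\cup B)$.

*A formula.* We claim that
$$f_{AB}(t)=c_{AB}(t)+\frac{\sigma|A||B|(\gamma+\gamma')}{n(n-1)}\sum_j\lambda_j\varphi_{G_j}(t),\tag{8}$$
where $c_{AB}$ is affine and depends neither on $\lambda$ nor on the graphs.

Let $g$ equal $1$ on $A$, $0$ on $B$, and $t$ elsewhere, so that the expression being minimized is $g\cdot P-t$. First minimize $g\cdot P$ for each copy separately. If $(a,b)$ lies in $A\times B$ or $B\times A$, Lemma 3 gives the minimum and a random set that certifies it.

On any other copy, $g$ takes at most two values. Its minimum is attained by a distribution tight at the upper level set. It is certified by the random set $\{g>\theta\}$, with $\theta$ uniform on $[0,1)$. This minimum is affine in $t$ and does not depend on the graph.

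Use one $\theta$ for all these other copies and for the points of $E$. The copies handled by Lemma 3 meet the rest only at points where $g$ is $0$ or $1$. So all the certificates combine into one random set with marginals $g$. This shows that the overall minimum is at least the weighted sum of the separate minima, including the term $(1-\sigma)g\cdot q$. Mixing the separate minimizers gives equality, which proves (8).

*A starting point.* Let $G_0$ be the triangle, and give it all the weight. For small $\sigma$, each $t_{AB}$ is near $q(A)/q(A\cup B)$. Hence the numbers $\min(t_{AB},1-t_{AB})$ are below $1/2$, and two of them can agree only if $t_{AB}+t_{BA}=1$ for some pair.

That equation would make $P(A)/P(B)$ the same for all consistent $P$. But consider a copy attached at $(a,b)\in A\times B$. By (6), every $P_{\alpha\alpha}$ with $\gamma/3\le\alpha\le\gamma/2$ is consistent with it, and increasing $\alpha$ moves mass from $b$ to $a$. So the ratio does vary, and the $D$ numbers are distinct. List them as
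$$0=s_0<s_1<\dots<s_D<s_{D+1}=\tfrac12 ,$$
where $s_0$ and $s_{D+1}$ are added for convenience.

*Varying the table.* For $j=1,\dots,D+1$, take a Kneser graph $G_j$ with $s_{j-1}<\rho(G_j)<s_j$. By (7), for $1\le l\le D$, the number $s_l-\varphi_{G_j}(s_l)$ is zero when $l<j$ and positive when $l\ge j$. So the $D+1$ vectors $(\varphi_{G_j}(t_{AB}))_{A,B}$ are affinely independent. They remain so for all tables near the starting one.

Now give $G_0$ weight $1-\tau$, and give the other graphs weights $\tau\lambda'_j$, where $\sum_j\lambda'_j=1$. When $\lambda'$ is uniform and $\tau>0$ is small, the resulting table $t^*$ lies in that neighborhood, by (8).

For a prescribed table $t$ near $t^*$, set the right side of (8) to zero at each $t_{AB}$ and require $\sum_j\lambda'_j=1$. This is a nonsingular linear system in $\lambda'$. Its solution is continuous in $t$, and it is positive near $t^*$.

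Every table in an open set therefore belongs to a member of the family, and the member depends continuously on the table. A continuous encoding that determines the table gives a continuous injection of this open set into $\mathbb R^K$. Invariance of domain forces $K\ge D$. The open set also contains at least a constant times $\varepsilon^{-D}$ tables, any two of which differ by more than $2\varepsilon$ in some entry. This proves (a).

For (b), fix distinct $a,b,c\in E$, and let $q$ be uniform on $E$. Take
$$v_\lambda=\tfrac12q+\tfrac12\sum_{j=1}^{K+2}\lambda_ju_{G_j},$$
where the $G_j$ are disjoint Kneser graphs with distinct values $\rho(G_j)<1/2$, all attached at $(a,b)$. Every consistent $P$ has $P(c)=1/(2n)$. So the posterior set determines the set of pairs $(P(a),P(b))$.

By the argument for (8), it then determines the function $\sum_j\lambda_j\varphi_{G_j}$. By (7), the functions $t-\varphi_{G_j}(t)$ are linearly independent, so it determines $\lambda$. A simplex of dimension $K+1$ has no continuous injection into $\mathbb R^K$. ∎

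No family lies between these two alternatives. Either the representation of [3] is exact, or no continuous exact encoding saves even one number over storing the table itself.

## 8. Sparsity

For a 2-monotone prior, the method of [3] handles each update or query with a few passes over the focal elements. This benefit also ends exactly at 2-monotonicity. Part (b) below uses an argument that is standard in knowledge compilation ([19]): a single fixed model is made to contain every instance of a hard problem.

**Theorem 7.** *Suppose a family contains a rational-valued envelope that is not 2-monotone. The following hold even for members whose focal elements have at most four points, and for evidence with $v(E)\ge1/2$.*

*(a) For some $\varepsilon>0$ depending on the family, approximating $v(A|E)$ to within $\varepsilon$ is NP-hard.*

*(b) There are members $v_N$, of description size polynomial in $N$, such that no polynomial-size circuits decide from $A$ and $E$ whether $v_N(A|E)\ge1/2$, unless NP ⊆ P/poly.*

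**Proof** Take a rational $u$ in the family with $d=\gamma>0$. Let $G$ be a graph with vertex set $V$, and let $W\subseteq V$. Let $k$ be the number of edges inside $W$, and let $M(W)$ be the largest number of them that one cut can separate. Put
$$A_0=\{a\},\qquad B_0=\{b\}\cup(V-W),\qquad c_W=u_G(a)+u_G(aW)-1.$$
We first show that
$$\min_{P\in\mathcal P(u_G)}[P(A_0)-P(B_0)]=c_W+\gamma M(W)/|G|.\tag{9}$$

If $S$ and $S'$ partition $W$, then
$$P(A_0)-P(B_0)=P(a)+P(aW)-1=P(aS)+P(aS')-1 .$$
By (5), $u_G(aS)+u_G(aS')-1$ equals $c_W$ plus $\gamma/|G|$ times the number of edges between $S$ and $S'$. This gives the lower bound in (9).

To attain it, assign $p_{\alpha\alpha}$ to each edge inside $W$, where $\alpha=\gamma M(W)/(2k)$. (Take $\alpha=0$ if $k=0$.) Assign $p_{0\gamma}$ to every other edge, and average the images. By (6), applied to the subgraph on $W$, the first group taken together satisfies its share of every constraint. Each $p_{0\gamma}$ is consistent with $u$ by itself, and is tight at $a$, $a1$ and $a2$. So the average is consistent with $u_G$, and it exceeds $u_G$ by $k\alpha/|G|$ at both $a$ and $aW$. This proves (9).

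We need two further observations. First, $c_W$ and $c_W+\gamma k/|G|$ lie in $[-1,1]$, because each is an average of terms of the form $u(S)+u(T)-1$. Second, if $q$ is a distribution, the distributions consistent with $\frac12u_G+\frac12q$ are exactly the mixtures $\frac12P+\frac12q$ with $P\in\mathcal P(u_G)$.

(a) There is a constant $\theta>0$ such that, given $G$ and a rational $y\in[0,1]$, it is NP-hard to distinguish $M(V)/|G|\ge y+\theta$ from $M(V)/|G|\le y-\theta$ ([2], [15]). Let $q$ be the distribution on $E=\{a,b\}$ with $q(b)-q(a)=c_V+\gamma y$, and let $v=\frac12u_G+\frac12q$. By (9),
$$\min_{P\in\mathcal P(v)}[P(a)-P(b)]=\tfrac\gamma2\big(M(V)/|G|-y\big).$$
So $v(a|E)\ge\frac12+\gamma\theta/4$ in the first case, and $v(a|E)\le\frac12-\gamma\theta/4$ in the second. Any $\varepsilon<\gamma\theta/4$ will do.

(b) Let $G$ be the complete graph on $N$ vertices with every edge replaced by a path of three edges. Let $q$ be uniform on $K=\lceil2|G|/\gamma\rceil$ new points, and put $v_N=\frac12u_G+\frac12q$.

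Suppose we are asked whether a graph $H$ on the $N$ vertices has a cut with at least $z$ edges, where $1\le z\le|H|$. Let $W$ consist of the $N$ vertices and the inner vertices of the paths that correspond to edges of $H$. A path can have three cut edges when its ends are separated, and two but no more when they are not. So the answer is yes exactly when $M(W)\ge M_0$, where $M_0=2|H|+z\le k$.

Divide the new points between $A_0$ and $B_0$, forming sets $A$ and $B$, so that
$$c_W+\gamma(M_0-1)/|G|<q(B)-q(A)\le c_W+\gamma M_0/|G| .$$
This is possible because the interval lies in $[-1,1]$ and has length at least $2/K$. By (9), $v_N(A|A\cup B)\ge1/2$ exactly when $M(W)\ge M_0$. The prior depends only on $N$, and the sets $A$ and $B$ are computed from $H$ and $z$ in polynomial time. Small circuits for conditioning $v_N$ would therefore give small circuits for maximum cut. ∎

A polynomial-size data structure with exact polynomial-time procedures for one update and one query would yield such circuits. So part (b) covers every such representation, regardless of how long it takes to construct.

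## 9. Conclusion

The representation of [3] was introduced as a convenient way to condition 2-monotone priors. We have shown that it is also the limit of what can be done efficiently for general lower envelopes. For a fixed number of cells, and unless P = NP, the continuous functions of the marginal set that can be approximated in polynomial time are exactly the functions of its four items. For a conditional lower probability, the four items give an interval that runs from the usual closed formula to the smaller of the strong and Dempster lower conditionals. At every rational value of the items, no shorter interval can be guaranteed.

We have also shown that the range of exactness cannot be enlarged while keeping closure under mixtures and images. A single failure of 2-monotonicity makes the future conditional bounds vary independently. When it has rational values, it makes conditioning NP-hard as well.

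These are worst-case results, and they concern the set of all distributions consistent with the given bounds. They do not restrict special classes that fail the closure conditions, such as priors with a fixed graphical structure. It would be interesting to identify the tractable statistics within each family that lies strictly between the 2-monotone envelopes and all envelopes. It is also open whether Theorem 4 remains true when the prior may be preprocessed before the cells are revealed.
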